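# Adaptive and One-Shot Label Sampling for Least-Squares and Other Linear Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a linear estimator $Ty$, such as a least-squares or kernel ridge fit, can be approximated in squared Euclidean error when the labels $y$ are worst-case and only $r$ of them may be read. Earlier work gives label bounds that are tight for the hardest designs. It also gives examples, in other norms, where choosing queries adaptively is far better than sampling in one round. For bounded labels, we determine the minimax risk of every $T$ at every budget $r$ within a factor of 30. A one-round linear procedure, found by convex optimization, comes within this factor of all adaptive and nonlinear procedures with the same budget. The same factor holds under a $q$-th moment bound for every $q\ge2$. For $1<q<2$, adaptivity can reduce the risk by a power of $r$, and we find the exact exponent. It peaks at $1/4$ when $q=4/3$.

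## 1 Introduction

In many learning problems the covariates are available in advance and the labels are expensive. A common remedy is to label a random subsample and use it to approximate the estimator that the full data would have produced. Randomized linear algebra usually takes a *one-shot* view, in which the sampling distribution is computed from the covariates and then fixed. Active learning takes an *adaptive* view, in which each answer may change the next query. In this paper we determine how much the second view can gain over the first when the full-data estimator is linear in the labels.

### 1.1 Overview of the problem

We are given a matrix $T\in\mathbb R^{d\times n}$ with columns $t_1,\dots,t_n$. A label vector $y\in\mathbb R^n$ is hidden. After reading at most $r$ of its entries, we must return a vector $\hat z$ that makes

$$\mathbb E\|\hat z-Ty\|_2^2$$

small. The expectation is over our own randomness. We assume no model for $y$ beyond a bound on its size, such as $|y_i|\le1$.

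The main example is ordinary least-squares (OLS) with a full-rank design $X\in\mathbb R^{n\times d}$. The choice $T=X^\dagger$ measures error in the coefficients. If the columns of $U$ are an orthonormal basis for the range of $X$, the choice $T=U^\top$ measures the excess loss $\|X\hat\beta-y\|_2^2-\|X\beta_{OLS}-y\|_2^2$. Ridge and kernel ridge regression, label propagation on a graph, and Shapley values are also of this form.

We ask two questions. What is the smallest achievable error for the particular $T$ at hand? Is adaptivity needed to achieve it?

### 1.2 Prior results

For OLS, sampling by leverage scores gives relative-error guarantees (Drineas, Mahoney and Muthukrishnan, 2006). Dereziński, Warmuth and Hsu (2018) gave an unbiased version. Chen and Price (2019) showed that $O(d/\varepsilon)$ labels suffice for relative error $\varepsilon$, and that this is optimal for the hardest designs. Dereziński et al. (2019) defined a minimax value for each individual design, over one-shot unbiased procedures and relative to the residual. They bounded it above in general, and below for particular designs.

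Optimality for a given $T$ has been established within restricted classes of procedures. Probabilities proportional to $\|t_i\|_2$ minimize the variance of importance sampling when $|y_i|=1$ (Drineas, Kannan and Mahoney, 2006). For OLS, Ma et al. (2020) derived the same probabilities by minimizing an asymptotic error among reweighted subsampling estimators. For $d=1$ and bounded labels, Aronow and Lopatto (2026) found the minimax one-shot unbiased procedure. These results do not compare against adaptive procedures.

The value of adaptivity is an old question in information-based complexity. For deterministic procedures on symmetric convex sets, it improves the error norm by at most a factor of two (see Traub, Wasilkowski and Woźniakowski, 1988). Novak (1996) asked about randomized procedures, and the question is Open Problem 20 of Novak and Woźniakowski (2008). Heinrich (2024a,b) answered it with polynomial separations. His examples use either a non-Euclidean error norm or a mixed-norm constraint on the input. They leave undecided the case most common in learning, which is Euclidean error under a single moment bound. For bounded labels in particular, we know of neither a separation nor a dimension-free bound on the gain.

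### 1.3 Our approach and main results

Section 2 introduces a spectral quantity $\Psi_m(T)$ with two dual descriptions. The first is a minimum over sampling distributions, and it yields a one-shot procedure. The second is a maximum over positive semidefinite matrices, and it yields a logistic model for the labels that is hard for every adaptive procedure.

Section 3 uses these to give a formula for the minimax risk, accurate within a factor of 30 for every $T$ and $r$. For OLS, it follows that sampling by the square roots of the leverage scores is minimax with the sharp constant over a wide range of budgets. We then determine the largest factor by which adaptivity can reduce the minimax risk when $\|y\|_q$ is bounded:

| Moment | Largest gain over all $T$, at budget $r$ |
|---|---|
| $2\le q\le\infty$ | at most $30$ |
| $4/3\le q<2$ | $r^{2(q-1)(2-q)/q^2}$, up to logarithmic factors |
| $1<q\le4/3$ | $r^{1-1/q}$, up to logarithmic factors |
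| $q=1$ | at most an absolute constant |

Both kinds of procedure receive exactly the same budget in these comparisons. Section 4 contains a short discussion, and the appendix contains all proofs.

### 1.4 Additional related work

Mathé (1995) found the optimal randomized error for computing a single mean. Castro, Willett and Nowak (2005) showed that active sampling does not improve regression rates over Hölder classes. Chen, Valiant and Valiant (2020) and Brown-Cohen (2021) use semidefinite programs to optimize linear estimators for worst-case bounded data when the sampling distribution is given. Kunsch, Novak and Wnuk (2024) and Krieg, Novak and Ullrich (2025) study adaptivity when arbitrary linear measurements are allowed.

Our proofs borrow several ideas. The shrinkage in Lemma 1 is that of Pinsker (1980). Lemma 2 is a van Trees argument (Gill and Levit, 1995), in which we control the trace of the Fisher information as in Barnes, Han and Özgür (2020). Theorem 2 follows the hardest-rectangle principle of Donoho, Liu and MacGibbon (1990). Theorem 3 uses random sparsification in the spirit of Maurey's empirical method, together with minimum-distance selection (Yatracos, 1985). Theorem 4 adapts Heinrich's (2024a,b) two-stage allocation of samples among blocks.

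## 2 General framework and structural results

In this section we define the risks to be compared and state two lemmas on which the main results rest. An unmarked $\|\cdot\|$ is the Euclidean norm, $B_q$ is the unit ball of $\ell_q^n$, and $C$ is an absolute constant that may change from line to line.

### 2.1 A minimax framework for label queries

A *procedure with budget* $r\ge0$ draws a random seed, reads at most $r$ entries of $y$, and returns $\hat z$. Each index, and the output, is a measurable function of the seed and the earlier answers. We may assume that no entry is read twice. A procedure is *one-shot* if the indices depend only on the seed. It is *linear* if it is one-shot and $\hat z$ is linear in $y$ for each seed.

The *risk* of a procedure on $K\subset\mathbb R^n$ is $\sup_{y\in K}\mathbb E\|\hat z-Ty\|^2$. Taking the infimum over all, one-shot and linear procedures gives

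$$R^{\rm ad}_r(T,K)\le R^{\rm one}_r(T,K)\le R^{\rm lin}_r(T,K).$$

We omit $K$ when $K=B_\infty$. Let $\mathrm{Gain}_q(r)$ be the least number such that

$$R^{\rm one}_r(T,B_q)\le \mathrm{Gain}_q(r)\,R^{\rm ad}_r(T,B_q)\qquad\text{for all }d,\ n,\ T.$$

The radius of the ball does not affect this number.

### 2.2 Structural results on sampling procedures

For an integer $m\ge1$, let $\mathcal P_m=\{P:0\preceq P\preceq I_d,\ \operatorname{tr}P\le m\}$, and define

$$\Psi_m(T)=\frac1m\max_{P\in\mathcal P_m}\Big(\sum_{i}\sqrt{t_i^\top Pt_i}\Big)^2. \tag{1}$$

Given a probability vector $w$ with positive entries, let $M_w=\sum_i t_it_i^\top/w_i$. Write its eigenvalues as $\sigma_1^2\ge\sigma_2^2\ge\cdots$, padded with zeros. For $m\ge2$ and $T\ne0$, let $\nu>0$ solve

$$(m-1)\nu=\sum_j(\sigma_j-\nu)_+ .$$

Let $G$ have the same eigenvectors as $M_w$, with eigenvalue $1-\nu/\sigma_j$ when $\sigma_j>\nu$ and $0$ otherwise. Draw $I_1,\dots,I_{m-1}$ independently from $w$, and set

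$$\hat z_w=\frac1{m-1}\sum_{s=1}^{m-1}\frac{Gt_{I_s}\,y_{I_s}}{w_{I_s}}. \tag{2}$$

If $m=1$ or $T=0$, set $\hat z_w=0$.

**Lemma 1.** *We have $\Psi_m(T)=\inf_w\frac1m\sum_{j\le m}\sigma_j^2$. For each $w$, there are $c_i\ge0$ with $\sum_ic_i\le\frac1m\sum_{j\le m}\sigma_j^2$ such that*

$$\mathbb E\|\hat z_w-Ty\|^2\le\sum_ic_iy_i^2\qquad\text{for all }y\in\mathbb R^n.$$

**Lemma 2.** *Suppose that a procedure, adaptive or not, has risk at most $R$ on $\{-1,1\}^n$. Fix $H\subset[n]$, $0\preceq P\preceq I$ and $s>0$, and put $\rho_i=\sqrt{t_i^\top Pt_i}$. There is a distribution on $\{-1,1\}^n$ under which the probabilities $\pi_i$ of reading entry $i$ satisfy*

$$\sum_{i\in H}(1-\pi_i)\|t_i\|^2\le R \tag{3}$$

*and, with $\bar r=\sum_{i\notin H}\pi_i$,*

$$\frac1{\sqrt{1+2s^2}}\sum_{i\notin H}\rho_i\ \le\ \sqrt{R\,(s^{-2}\operatorname{tr}P+\bar r)}+\sum_{i\notin H}\pi_i\rho_i. \tag{4}$$

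We make three remarks on these lemmas.

- The bias of (2) is governed by a spectral norm and its variance by a Frobenius norm. The average of the top $m$ eigenvalues accounts for both.
- Under a Gaussian prior on $y$, adaptivity is known to be useless. But such a prior must in general be shrunk by a factor of order $\sqrt{\log n}$ to fit in the cube. Lemma 2 avoids this loss by drawing binary labels from a logistic model with a Gaussian parameter. Each label adds at most one to the trace of the Fisher information, however it was chosen.
- The last term in (4) accounts for labels that have been read and so need not be predicted. Inequality (3) forces a good procedure to spend part of its budget on the largest columns. This is what lets us compare procedures at equal budgets.

## 3 Main theoretical results

We treat bounded labels first, then labels with at least two moments, and finally heavy-tailed labels.

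### 3.1 Bounded labels

Order the columns so that $\|t_1\|\ge\dots\ge\|t_n\|$. Let $T_{>h}$ be $T$ without its first $h$ columns, and define

$$\Gamma_r(T)=\min_{0\le h\le r}\Psi_{r-h+1}(T_{>h}).$$

**Theorem 1.** *For every matrix $T$ and every $r\ge0$,*

$$\tfrac1{30}\,\Gamma_r(T)\le R^{\rm ad}_r(T)\le R^{\rm lin}_r(T)\le\Gamma_r(T).$$

The procedure behind the upper bound reads the labels of the $h$ largest columns and applies (2) to the others. The sum of the top $m$ eigenvalues of $M_w$ is convex in $w$, so the procedure is found by solving $r+1$ convex programs. The lower bound already holds for labels in $\{-1,1\}$. There is no condition on the rank of $T$, so the theorem covers kernel methods with $d=n\gg r$.

When the budget is at least $d$, only the column norms matter. Write $S_h=\sum_{i>h}\|t_i\|$.

**Corollary 1.** *Let $T\neq0$ and $r\ge d$, and put $\eta=1-S_r/S_0$. Then*

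$$R^{\rm lin}_{2r}(T)\le\frac{S_r^2}{r+1}\le30\,R^{\rm ad}_r(T)$$

*and*

$$\Big(1-3\sqrt{d/r}-2\eta\Big)\frac{S_0^2}{r}\le R^{\rm ad}_r(T)\le R^{\rm lin}_r(T)\le\frac{S_0^2}{r}.$$

*The last bound is achieved by importance sampling with $w_i\propto\|t_i\|$.*

For the excess loss of OLS, $\|t_i\|=\sqrt{\ell_i}$, where $\ell_i$ is the $i$-th leverage score. Suppose that $r/d\to\infty$ and that the $r$ largest terms carry a vanishing share of $\sum_i\sqrt{\ell_i}$. Then the minimax excess loss over all procedures is

$$(1+o(1))\,\frac1r\Big(\sum_i\sqrt{\ell_i}\Big)^2 .$$

The leading term is at most $dn/r$, with equality only for uniform leverage. Relative-error bounds give order $dn/r$ for worst-case bounded labels, although they are stronger on labels that the model fits well.

### 3.2 Labels with at least two moments

Call $K$ *quadratically convex* if $K=\{y:(y_1^2,\dots,y_n^2)\in Q\}$, where $Q\subset\mathbb R_+^n$ is compact and convex, contains a strictly positive vector, and is closed under decreasing coordinates. Examples are $B_q$ for $2\le q\le\infty$, weighted versions of these balls, and their finite intersections. Put $\Gamma_r(T,K)=\sup_{\tau\in K}\Gamma_r(T\operatorname{diag}\tau)$, with the columns reordered for each $\tau$.

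**Theorem 2.** *For every quadratically convex $K$, every $T$ and every $r\ge0$,*

$$\tfrac1{30}\,\Gamma_r(T,K)\le R^{\rm ad}_r(T,K)\le R^{\rm lin}_r(T,K)\le\Gamma_r(T,K).$$

*In particular, $\mathrm{Gain}_q(r)\le30$ for all $2\le q\le\infty$.*

The theorem does not extend to arbitrary error norms. The separation of Heinrich (2024a) applies to inputs in an $\ell_4$ ball when error is measured in $\ell_\infty$.

### 3.3 Heavy-tailed labels

For $1\le q<2$, put

$$a=1-\frac1q,\qquad b=\frac1q-\frac12,\qquad \gamma(q)=\min\{a,\,4ab\}.$$

We often use the identity $a+b=1/2$.

**Theorem 3.** *For $1\le q<2$ and $r\ge2$,*

$$\mathrm{Gain}_q(r)\le C\min\big\{r^{4ab},\ (r\log r)^{a}\big\}.$$

The two bounds come from different one-shot procedures. The first truncates the labels and applies Theorem 2. The second rests on the fact that a good adaptive procedure forces the set of possible answers to have a small net, once the largest columns are removed. It then selects a point of that net.

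### 3.4 Lower bounds on the gain

Each of the two exponents is attained in the range where it is the smaller one.

**Theorem 4.** *For $1<q<2$, there is $c_q>0$ such that for all sufficiently large $r$,*

$$\mathrm{Gain}_q(r)\ge c_q\,r^{\gamma(q)}/\log^3r .$$

*The separation holds for an OLS problem, and the adaptive procedure uses two rounds.*

The design has $N$ blocks with $D$ coefficients each. When $q<2$, the labels that matter most are concentrated in a few blocks. A one-shot procedure must prepare to fit all $N$ blocks, whereas an adaptive one can first locate those that matter.

## 4 Discussion and conclusion

For linear estimators under squared error, the second moment is the threshold for the usefulness of adaptive labeling. With two or more moments, one round of sampling is minimax within a universal constant for every estimator and every budget. Strictly between one and two moments, the largest gain is $r^{\gamma(q)+o(1)}$.

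These statements are worst-case over the labels, so adaptivity may still help on particular label vectors. We have not optimized the constant 30. Theorems 3 and 4 differ by logarithmic factors, and we make no claim of computational efficiency for the procedures in Theorems 2 and 3.

## Appendix: Proofs

We use the minimax theorem of Sion (1958) in the following form. If $f(u,v)$ is continuous, convex in $u$ on a convex set, and concave in $v$ on a compact convex set, then $\inf_u\max_vf=\max_v\inf_uf$.

### A.1 Proof of Lemma 1

By Ky Fan's maximum principle,

$$\sum_{j\le m}\sigma_j^2=\max_{P\in\mathcal P_m}\operatorname{tr}(PM_w)=\max_{P\in\mathcal P_m}\sum_i\frac{t_i^\top Pt_i}{w_i}.$$

Take the infimum over $w$ and exchange it with the maximum. Since $\inf_w\sum_i\rho_i^2/w_i=(\sum_i\rho_i)^2$ for $\rho_i\ge0$, the first claim follows.

The second claim is trivial if $T=0$. Let $W=\operatorname{diag}w$, so that $TW^{-1/2}$ has singular values $\sigma_j$. If $m=1$, take $c_i=\sigma_1^2w_i$.

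If $m\ge2$, then $\|(I-G)TW^{-1/2}\|_{\rm op}\le\nu$, so the squared bias is at most $\nu^2\sum_iw_iy_i^2$. Bounding the variance of each summand by its second moment, we may take

$$c_i=\nu^2w_i+\frac{\|Gt_i\|^2}{(m-1)w_i}.$$

The equation defining $\nu$ gives

$$\sum_ic_i=\nu^2+\frac{\sum_j(\sigma_j-\nu)_+^2}{m-1}=\frac{\sum_j\sigma_j(\sigma_j-\nu)_+}{m-1}=\frac{\operatorname{tr}(GM_w)}{m-1}.$$

It also gives $\sigma_j\le m\nu$, so $G\preceq\frac{m-1}mI$. Moreover $\operatorname{tr}G\le\sum_j(\sigma_j-\nu)_+/\nu=m-1$. Thus $P=\frac m{m-1}G$ lies in $\mathcal P_m$, and

$$\sum_ic_i=\frac1m\operatorname{tr}(PM_w)\le\frac1m\sum_{j\le m}\sigma_j^2. \qquad\blacksquare$$

### A.2 Proof of Lemma 2

Put $u_i=P^{1/2}t_i/\rho_i$ if $i\notin H$ and $\rho_i>0$, and put $u_i=0$ otherwise. Draw $\theta\sim N(0,s^2I_d)$. Given $\theta$, draw independent signs $y_i$ with means $\mu_i=\tanh(u_i^\top\theta)$.

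For a fixed seed, the procedure is a finite decision tree on sign vectors. A leaf specifies the set $A$ of entries read, their values, and the output $\hat z$. It is reached exactly when $y$ has those values on $A$. The joint density of $\theta$ and a leaf is therefore

$$f(\theta)=\varphi(\theta)\prod_{i\in A}\frac{\exp(y_iu_i^\top\theta)}{2\cosh(u_i^\top\theta)},$$

where $\varphi$ is the prior density. Given $\theta$ and the leaf, the unread labels remain independent with means $\mu_i$. Set

$$F=\hat z-\sum_{i\in A}t_iy_i-\sum_{i\notin A}t_i\mu_i .$$

The conditional bias-variance decomposition gives

$$R\ge\mathbb E\|\hat z-Ty\|^2=\mathbb E\|F\|^2+\mathbb E\sum_{i\notin A}(1-\mu_i^2)\|t_i\|^2. \tag{5}$$

This proves (3), because $\mu_i=0$ for $i\in H$.

On each leaf, let

$$V=\nabla\log f=-\theta/s^2+\sum_{i\in A}(y_i-\mu_i)u_i .$$

Since $f$ has Gaussian tails, $\int\langle V,Z\rangle f=-\int(\operatorname{div}Z)f$ for every smooth vector field $Z(\theta)$ with bounded derivative. Apply this with $Z=P^{1/2}F$ and with $Z=PV$, sum over the leaves, and average over the seed. We obtain

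$$\mathbb E\langle P^{1/2}V,F\rangle=\mathbb E\sum_{i\notin A\cup H}(1-\mu_i^2)\rho_i$$

and

$$\mathbb E\|P^{1/2}V\|^2=\frac{\operatorname{tr}P}{s^2}+\mathbb E\sum_{i\in A}(1-\mu_i^2)\,u_i^\top Pu_i\le\frac{\operatorname{tr}P}{s^2}+\bar r .$$

By Cauchy–Schwarz and (5), the first of these quantities is at most $\sqrt{R(s^{-2}\operatorname{tr}P+\bar r)}$. On the other hand, $1-\tanh^2x=\cosh^{-2}x\ge e^{-x^2}$, so

$$\mathbb E\big[\mathbf 1\{i\notin A\}(1-\mu_i^2)\big]\ge\mathbb E e^{-(u_i^\top\theta)^2}-\pi_i\ge(1+2s^2)^{-1/2}-\pi_i .$$

Multiplying by $\rho_i$ and summing over $i\notin H$ proves (4). $\blacksquare$

### A.3 Proofs of Theorem 1 and Corollary 1

If $r\ge n$, every quantity in Theorem 1 is zero, so assume $r<n$.

**Upper bound.** Read the first $h$ labels and apply Lemma 1 to $T_{>h}$ with $m=r-h+1$. Optimizing $h$ and $w$ gives, for every $\varepsilon>0$, a linear procedure with

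$$\mathbb E\|\hat z-Ty\|^2\le\sum_ic_iy_i^2\ \text{ for all }y\in\mathbb R^n,\qquad c_i\ge0,\quad\sum_ic_i\le\Gamma_r(T)+\varepsilon. \tag{6}$$

**Lower bound.** Let a procedure with budget $r$ have risk $R$. Inequality (3) with $H=[n]$, together with $\sum_i\pi_i\le r$, gives $\|T_{>r}\|_F^2\le R$. Let $h\ge0$ be the smallest index with $\|T_{>h}\|_F^2\le2R$. Then $h\le r$. Put $m=r-h+1$.

Apply Lemma 2 again, now with $H=[h]$, $s=1/2$, and $P$ a maximizer for $\Psi_m(T_{>h})$. We claim that $\bar r\le2m$. This is clear if $h=0$. If $h\ge1$, the minimality of $h$ gives

$$m\|t_h\|^2\ge\sum_{i=h}^r\|t_i\|^2=\|T_{>h-1}\|_F^2-\|T_{>r}\|_F^2>R .$$

Hence, by (3),

$$\bar r\le r-h+\sum_{i\le h}(1-\pi_i)\le m-1+\frac R{\|t_h\|^2}\le2m .$$

By Cauchy–Schwarz, $\sum_{i>h}\pi_i\rho_i\le\sqrt{\bar r}\,\|T_{>h}\|_F\le2\sqrt{mR}$. Inequality (4) now reads

$$\sqrt{\tfrac23\,m\,\Psi_m(T_{>h})}\le(\sqrt6+2)\sqrt{mR}.$$

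Therefore $\Gamma_r(T)\le(15+6\sqrt6)R\le30R$. $\blacksquare$

**Proof of Corollary 1.** Since $I\in\mathcal P_{r+1}$, we have $\Psi_{r+1}(T_{>r})=S_r^2/(r+1)$. This is at least $\Gamma_{2r}(T)$ by definition. It is at most $\Gamma_r(T)$, because $\Psi_m$ does not increase when columns are removed, by (1), or when $m$ grows, by Lemma 1. Theorem 1 now gives the first claim.

Importance sampling with $w_i=\|t_i\|/S_0$ is unbiased and has variance at most $S_0^2/r$. For the lower bound, apply (4) with $H=\emptyset$, $P=I$ and $s^2=\sqrt{d/r}$. Since $\sum_i\pi_i\|t_i\|\le\eta S_0$,

$$\frac{rR}{S_0^2}\ge\frac{\big((1+2s^2)^{-1/2}-\eta\big)_+^2}{1+s^2}\ge1-3s^2-2\eta. \qquad\blacksquare$$

### A.4 Proof of Theorem 2

If $\tau\in K$, then $(\tau_iy_i)_i\in K$ for all $y\in B_\infty$. Hence $R^{\rm ad}_r(T,K)\ge R^{\rm ad}_r(T\operatorname{diag}\tau)$, and Theorem 1 gives the lower bound.

Let $\mathcal C$ be the set of $c\in\mathbb R_+^n$ for which some linear procedure with budget $r$ has mean squared error at most $\sum_ic_iy_i^2$ at every $y\in\mathbb R^n$. Mixing procedures shows that $\mathcal C$ is convex. Thus

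$$R^{\rm lin}_r(T,K)\le\inf_{c\in\mathcal C}\max_{v\in Q}\langle c,v\rangle=\max_{v\in Q}g(v),\qquad g(v):=\inf_{c\in\mathcal C}\langle c,v\rangle .$$

Suppose that $v=(\tau_i^2)_i\in Q$ is strictly positive. Applying (6) for the matrix $T\operatorname{diag}\tau$ to the labels $y_i/\tau_i$ shows that $g(v)\le\Gamma_r(T\operatorname{diag}\tau)$.

For a general $v\in Q$, choose a strictly positive $v_0\in Q$. Then $(1-\varepsilon)g(v)\le g((1-\varepsilon)v+\varepsilon v_0)\le\Gamma_r(T,K)$. Letting $\varepsilon\to0$ completes the proof. $\blacksquare$

### A.5 Proof of Theorem 3

By rescaling $T$, it suffices to start from a procedure with budget $r$ and risk at most $1/16$ on $B_q$, and to construct a one-shot procedure whose risk is at most the stated bound.

**Step 1: large columns.** Let $H=\{i:\|t_i\|>1\}$. For $i\in H$ put $\delta_i=1/(4\|t_i\|^2)<1/4$, and let $\Delta=\sum_{i\in H}\delta_i$.

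Take $y\in\frac12B_q$ supported outside $H$, and take $i\in H$. If the run on $y$ does not read entry $i$, then the runs on $y\pm e_i/2\in B_q$ with the same seed have the same output. Their average squared error is then at least $\|t_i\|^2/4$. So this event has probability at most $\delta_i$.

The expected number of queries outside $H$ on such a $y$ is therefore at most $r-|H|+\Delta$, and in particular this number is nonnegative. Put

$$m=r-|H|+\lfloor\Delta\rfloor+1\in\{1,\dots,r+1\}.$$

We estimate $\sum_{i\in H}t_iy_i$ using $|H|-\lfloor\Delta\rfloor=r-m+1$ labels. Greedily form $\lfloor\Delta\rfloor$ disjoint groups in $H$, each of $\delta$-mass in $[1/2,3/4]$. Independently omit one index from each group, with probability proportional to $\delta_i$, and read the rest of $H$. Index $i$ is omitted with some probability $o_i\le2\delta_i\le1/2$. The sum of $t_iy_i/(1-o_i)$ over the entries read is unbiased. By independence of the groups, its variance is at most

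$$\sum_{i\in H}\frac{o_i\|t_i\|^2y_i^2}{(1-o_i)^2}\le2\|y\|^2\le2\qquad(y\in B_q).$$

Now delete the columns in $H$. For the remaining matrix, run the given procedure on $y/2$, answer its queries in $H$ with zeros, and double its output. We are left in the following situation.

> (A) All columns of $T$ have norm at most 1. Some procedure $\mathcal A$ has risk at most 1 on $B_q$ and makes at most $m$ queries in expectation on each $y\in B_q$.

It remains to give one-shot procedures with budget $m-1$ and risks $Cm^{4ab}$ and $C(m\log2m)^a$.

**Step 2: truncation.** Let $\pi_i$ be the probability that $\mathcal A$ reads entry $i$ on the input $0$. Since $\sum_i\pi_i\le m$, there is a positive probability vector $w$ with $\pi_i\le2mw_i$. We claim that for $\Lambda\ge1$ and $y\in B_q$,

$$w(\operatorname{supp}y)\le\Lambda/m\quad\Longrightarrow\quad\|Ty\|\le5\Lambda^a. \tag{7}$$

First suppose that $\|z\|_q=1$ and $\pi(\operatorname{supp}z)\le1/2$. With probability at least $1/2$, the runs on $z$, $-z$ and $0$ coincide. The risk bound then gives $\|Tz\|\le\sqrt2$. By (A), the same bound holds if $z$ has a single nonzero entry.

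Split $\operatorname{supp}y$ into singletons, and repeatedly merge two parts whose combined $\pi$-mass is at most $1/2$. At the end, at most one part has mass $1/4$ or less. The total mass is at most $2\Lambda$, so there are at most $9\Lambda$ parts. The triangle inequality and Hölder's inequality give $\|Ty\|\le\sqrt2(9\Lambda)^a\le5\Lambda^a$, which proves (7).

Define the truncated labels and an ellipsoid by

$$y_i^\Lambda=y_i\mathbf 1\{|y_i|^q\le mw_i/\Lambda\},\qquad\mathcal E=\Big\{z:\sum_iw_i^{-2b}z_i^2\le1\Big\}.$$

Hölder's inequality gives $\mathcal E\subset B_q$. For $y\in B_q$, the support of $y-y^\Lambda$ has $w$-mass at most $\Lambda/m$, and $(y_i^\Lambda)^2\le|y_i|^q(mw_i/\Lambda)^{2b}$. Hence

$$\|T(y-y^\Lambda)\|\le5\Lambda^a,\qquad y^\Lambda\in(m/\Lambda)^b\,\mathcal E. \tag{8}$$

**Step 3: the first bound.** Let $\tau\in\mathcal E$. Then $\|T\operatorname{diag}\tau\|_F\le\|\tau\|\le1$. Apply Lemma 2 to $T\operatorname{diag}\tau$ and the procedure induced by $\mathcal A$, with $H=\emptyset$, $s=1/2$ and a maximizing $P\in\mathcal P_m$. Since $\bar r\le m$,

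$$\Gamma_{m-1}(T\operatorname{diag}\tau)\le\Psi_m(T\operatorname{diag}\tau)\le\tfrac32(\sqrt5+1)^2<16 .$$

By Theorem 2, some linear procedure with budget $m-1$ has risk at most 16 on $\mathcal E$. Apply it to $y^\Lambda$, whose $i$-th entry can be computed from $y_i$. By (8), the risk on $B_q$ is at most $50\Lambda^{2a}+32(m/\Lambda)^{2b}$. For $\Lambda=m^{2b}$, this equals $82\,m^{4ab}$.

This also proves the second bound when $q=1$ or $m=1$. Assume from now on that $q>1$ and $m\ge2$.

**Step 4: a small net.** Fix an integer $1\le k\le m$, and let $p=k/m$. We show that $T(B_q)$ has a $250p^{-a}$-net $\mathcal N$ with $\log|\mathcal N|\le Ck\log2m$.

Given $y\in B_q$, let $y^1$ be its truncation with $\Lambda=1$. Round each $y^1_i$ at random, without bias, to an adjacent integer multiple $\bar y_i$ of $w_i^{1/q}$. The integer lies in $[-m,m]$, and $\|\bar y\|_q\le2$. Set $\tilde y_i=p^{-1/q}\bar y_i$ with probability $p$, and $\tilde y_i=0$ otherwise. All these choices are independent.

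Then $\mathbb E\tilde y=p^ay^1$ and $\mathbb E\|\tilde y\|_q\le2$. By symmetrization and (A),

$$\mathbb E\|T\tilde y-p^aTy^1\|\le2\,\mathbb E\Big(\sum_i\|t_i\|^2\tilde y_i^2\Big)^{1/2}\le4 .$$

Run $\mathcal A$ on $\tilde y/20$. By Markov's inequality, each of the following events has probability at most $1/10$:

1. $\|\tilde y\|_q>20$.
2. $\|T\tilde y-p^aTy^1\|>40$.
3. The input lies in $B_q$ and the error norm of $\mathcal A$ exceeds 4.
4. The input lies in $B_q$ and $\mathcal A$ makes more than $10m$ queries.
5. More than $100k$ of the first $10m$ answers are nonzero.

For the last event, we use that each newly read entry is nonzero with conditional probability at most $p$.

Fix a seed. Let $O$ be the set of outputs of all runs that make at most $10m$ queries and receive at most $100k$ nonzero answers, each from the grid just described. The grid, and hence $O$, does not depend on $y$. A run is determined by the positions and values of its nonzero answers, so $|O|\le(1+20m^2)^{100k}$.

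If none of the five events occurs, then $Ty$ is within $5+(40+80)p^{-a}\le125p^{-a}$ of the set $20p^{-a}O$. For each $y\in B_q$, this conclusion therefore holds with probability at least $1/2$ over the seed.

Now take finitely many points of $T(B_q)$ with pairwise distances greater than $250p^{-a}$. For some seed, at least half of them are within $125p^{-a}$ of $20p^{-a}O$, and each element of that set serves at most one of them. So there are at most $2(1+20m^2)^{100k}$ such points. A maximal family is the required net.

**Step 5: the second bound.** Let $\Xi$ be the set of normalized differences of distinct points of $\mathcal N$. Choose $1\le\Lambda\le Ck\log2m$ with $|\Xi|\le e^\Lambda$. We estimate $\langle\xi,Ty\rangle$ for all $\xi\in\Xi$ from one sample.

Fix $\xi\in\Xi$, and let $f_i=\langle\xi,t_i\rangle$, so that $|f_i|\le1$. The exponent conjugate to $q$ is $1/a$. By (7) and duality, $\|f_S\|_{1/a}\le5$ whenever $w(S)\le1/m$.

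Let $S=\{i:|f_i|>6(mw_i)^a\}$. We claim that $w(S)\le1/m$. Otherwise, take a minimal $S'\subset S$ with $w(S')>1/m$. Minimality gives $\|f_{S'}\|_{1/a}\le5+1$. The definition of $S$ gives $\|f_{S'}\|_{1/a}>6(m\,w(S'))^a>6$, a contradiction.

For $I\sim w$, let $Z_\xi=\mathbf 1\{I\notin S\}f_I\,y_I^\Lambda/w_I$. The claim and (8) give

$$|\mathbb EZ_\xi-\langle\xi,Ty\rangle|\le5+5\Lambda^a,\qquad\mathbb EZ_\xi^2\le36\,m\Lambda^{-2b},\qquad|Z_\xi|\le6\,m\Lambda^{-1/q}.$$

Let $\bar Z_\xi$ be the average over $m-1$ independent draws of $I$, using the same draws for every $\xi$. By Bernstein's inequality, for $x\ge1$, with probability at least $1-2e^{-x\Lambda}$,

$$|\bar Z_\xi-\mathbb EZ_\xi|\le C\big(\sqrt{x\Lambda}\,\Lambda^{-b}+x\Lambda^{1-1/q}\big)\le2Cx\Lambda^a .$$

The union bound over $\Xi$ fails with probability at most $2e^{1-x}$. Integrating this tail shows that $\zeta=\max_\xi|\bar Z_\xi-\langle\xi,Ty\rangle|$ satisfies $\mathbb E\zeta^2\le C\Lambda^{2a}$.

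Return a point $\hat z\in\mathcal N$ that minimizes $\max_\xi|\bar Z_\xi-\langle\xi,\hat z\rangle|$. Let $z^*\in\mathcal N$ be within $\delta=250p^{-a}$ of $Ty$. The objective is at most $\zeta+\delta$ at $z^*$, and hence also at $\hat z$. Testing in the direction $\hat z-z^*$ gives $\|\hat z-z^*\|\le2(\zeta+\delta)$. The risk is therefore at most

$$C\big[(k\log2m)^{2a}+(m/k)^{2a}\big].$$

Taking $k=\lceil\sqrt{m/\log2m}\,\rceil$ gives $C(m\log2m)^a$. Adding the estimate from Step 1 and using $m\le r+1$ completes the proof. $\blacksquare$

### A.6 Proof of Theorem 4

**The design.** Let $J$ be the least odd integer with $J\ge8\log r$. With $\gamma=\gamma(q)$, put

$$r_1=\frac r{J+10},\qquad D=\lfloor r_1^{\gamma/(2a)}\rfloor,\qquad N=\lfloor r_1^{\gamma/(2\min\{a,b\})}\rfloor .$$

The two exponents are positive and sum to one, so $r_1/4\le ND\le r_1$ for large $r$.

Index the labels as $y_j(\omega)$, with $j\in[N]$ and $\omega\in\{-1,1\}^D$. Let the corresponding row of $X$ be $e_j\otimes\omega$. Writing $\mathbb E_\omega$ for the uniform average, the OLS coefficients are

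$$Ty=\big(\mathbb E_\omega[\omega\,y_j(\omega)]\big)_{j\le N}.$$

Let $\alpha_j=\mathbb E_\omega|y_j|^q$. We work on $K=\{y:\sum_j\alpha_j\le1\}$, which is a multiple of $B_q$.

**One-shot procedures.** Let a one-shot procedure have risk $R$. Some block receives at most $r/N$ queries in expectation, whatever the labels are. Sign vectors on this block, extended by zero, lie in $K$. The block has $2^D$ columns, each of norm $\sqrt D\,2^{-D}$. Applied to this block with $H=\emptyset$, $P=I_D$ and $s=1/2$, Lemma 2 gives

$$\sqrt{2D/3}\le\sqrt{R(4D+r/N)}+r\sqrt D\,2^{-D}.$$

For large $r$ we have $r2^{-D}\le1/2$. Since $r/(ND)\le4(J+10)$,

$$R^{\rm one}_r(T,K)\ge\frac1{C\log r}. \tag{9}$$

**An adaptive procedure.** In the first round, draw $J$ batches of $D$ independent uniform points in each block. Let $\hat\alpha_j$ be the median of the batch averages of $|y_j|^q$, and put $v_j=\hat\alpha_j+1/N$. If $\sum_jv_j>9$, return $0$.

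Otherwise, draw $\lceil NDv_j\rceil$ fresh uniform points in block $j$, and average

$$\omega\,y_j(\omega)\,\mathbf 1\{|y_j(\omega)|\le\kappa_j\},\qquad\text{where }\ \kappa_j^q=v_j\min\{Nv_j,D\}.$$

Project the resulting vector onto the convex set $T(K)$, which cannot increase the error. The total number of queries is at most $ND(J+10)\le r$.

**The first round.** Let $\lambda_j$ be the largest $\lambda\ge0$ with $\mathbb E_\omega\min\{|y_j|^q,\lambda\}\ge32\lambda/D$. Let $\alpha_j'=\mathbb E_\omega\min\{|y_j|^q,\lambda_j\}$. For every $\lambda>\lambda_j$ we have $\Pr_\omega(|y_j|^q\ge\lambda)<32/D$. Hence

$$\Pr\nolimits_\omega(|y_j|^q>\lambda_j)\le32/D. \tag{10}$$

A batch average of $\min\{|y_j|^q,\lambda_j\}$ has mean $\alpha_j'$ and variance at most $\lambda_j\alpha_j'/D\le(\alpha_j')^2/32$. By Chebyshev's and Markov's inequalities, a batch average of $|y_j|^q$ lies in $[\alpha_j'/2,\,8\alpha_j]$ with probability at least $3/4$.

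By Hoeffding's inequality, all $N$ medians lie in their intervals except with probability $Ne^{-J/8}\le1/D$. On this good event, $\sum_jv_j\le9$ and $\alpha_j'\le2v_j$ for all $j$.

**The second round.** We first record a bound on $T$. For a unit vector $\xi$, we have $|\langle\xi,\omega\rangle|\le\sqrt D$ and $\Pr_\omega(|\langle\xi,\omega\rangle|>L)\le2e^{-L^2/2}$. Take $L^2=2\log(2D^{1+1/(2a)})$. Splitting at $L$ and applying Hölder's inequality gives, for every function $z(\omega)$,

$$\|\mathbb E_\omega[\omega z]\|\le L\,\mathbb E_\omega|z|+D^{-a}(\mathbb E_\omega|z|^q)^{1/q}. \tag{11}$$

In particular $\|Ty\|\le2L$ on $K$. The complement of the good event therefore contributes at most $16L^2/D\le16L^2D^{-2a}$ to the risk.

Condition on a first round in the good event. By (10), the variance in block $j$ is at most

$$\frac{\kappa_j^{2-q}}{Nv_j}\,\mathbb E_\omega\big[|y_j|^q\mathbf 1\{|y_j|\le\kappa_j\}\big]\le\frac{\kappa_j^{2-q}}{Nv_j}\Big(\alpha_j'+\frac{32\kappa_j^q}D\Big)\le\frac{34\,\kappa_j^{2-q}}N\le34\,v_j^{4b}N^{-2a}.$$

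The bias in block $j$ is $-\mathbb E_\omega[\omega z_j]$, where $z_j=y_j\mathbf 1\{|y_j|>\kappa_j\}$. Splitting according to whether $|y_j|^q>\lambda_j$,

$$\mathbb E_\omega|z_j|\le(32/D)^a\alpha_j^{1/q}+\kappa_j^{1-q}\alpha_j'\le C\big[D^{-a}(\alpha_j^{1/q}+v_j^{1/q})+N^{-a}v_j^{2b}\big].$$

Inequality (11) turns this into a bound on the norm of the bias. To sum over the blocks, note that

$$\sum_j\big(\alpha_j^{2/q}+v_j^{2/q}\big)\le C,\qquad N^{-2a}\sum_jv_j^{4b}\le CN^{-2a+(1-4b)_+}=CN^{-2\min\{a,b\}}.$$

It follows that

$$R^{\rm ad}_r(T,K)\le CL^2\big(D^{-2a}+N^{-2\min\{a,b\}}\big)\le C_q\,r^{-\gamma}\log^{1+\gamma}r ,$$

where $C_q$ depends only on $q$. Together with (9) and $\gamma\le1/4$, this proves the theorem. $\blacksquare$
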